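# Online Nonlinear Control with Non-Additive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In online nonlinear control, a learner steers a system whose next state is an unknown linear function of $d$ known features. With additive Gaussian noise, the regret over $T$ episodes is of order $\sqrt T$. Kakade et al. (2020) left open the case of non-additive noise. We study a model in which noise enters the features and the linear map is itself random, with an arbitrary unknown law. For Lipschitz value functions and every $d\ge4$, we show that the minimax regret is $T^{1-1/d}$ up to logarithmic factors. The exponent does not depend on the state dimension, the control set, or the costs, which may change in every episode. The lower bound holds even when the noise law is known and only $d$ real parameters are unknown. The upper bound treats each transition as *performative feedback*: a sample on which the learner can evaluate losses other than the one it incurred. We use this freedom to estimate the value function one scale at a time.

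## 1 Introduction

The noise in a controlled system is often not a term added to its state. An actuator may deliver a random multiple of the commanded force, friction may vary from step to step, and an error in a joint angle passes through the kinematics before it appears in a position. In such systems the control affects the whole shape of the next-state distribution.

Kakade et al. (2020) analyzed the additive case under the name *kernelized nonlinear regulator*. A state $x\in\mathbb R^m$ and a control $u$ lead to the state $W^*\phi(x,u)+\mathcal N(0,\sigma^2I)$, where the features $\phi$ are known and $W^*$ is not. For $d$ features, costs in $[0,1]$, and $T$ episodes of length $H$, they proved regret $\tilde O(\sqrt{d(d+m+H)H^3T})$. They left dynamics of the form $x_{h+1}=f_h(x_h,u_h,\epsilon_h)$ for future work, without fixing a formal model.

There are two natural ways to keep their linear structure: the noise can be an argument of the features, or it can select the linear map. We allow both:

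$$x_{h+1}=W_h\,\phi(x_h,u_h,\epsilon_h)+\xi_h,\qquad (W_h,\xi_h)\sim\rho_h. \tag{1}$$

The law of $\epsilon_h$ is known, the law $\rho_h$ is unknown, and none of $\epsilon_h,W_h,\xi_h$ is observed.

Regression no longer solves the problem, since systems with the same mean dynamics can have different optimal controls. Estimating the next-state distribution in Wasserstein distance takes a number of samples exponential in $m$. Black-box methods for Lipschitz problems give the exponent $\frac{d+1}{d+2}$ at best.

Our starting point is an idea of Jagadeesan, Zrnic and Mendler-Dünner (2022) from performative prediction. When a decision induces a distribution and the learner sees samples from it, the learner can evaluate *any* loss on those samples. It can therefore explore the map from decisions to distributions, and use the known loss to obtain confidence bounds for decisions it has never tried. Equation (1) defines such a map, and the cost-to-go plays the role of the loss. We ask: *what is the optimal regret under non-additive noise, and does this richer feedback improve on the black-box rate?*

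### 1.1 Our contribution

We determine the minimax exponent for all $d\ge4$.

**Theorem 1 (Informal).** *Suppose that $d\ge4$ and the optimal value functions are $L$-Lipschitz, with $L\ge1$. Up to logarithmic factors and factors polynomial in $d,m,H$, the minimax regret for system (1) is*
$$\min\{T,\;L\,T^{1-1/d}\}.$$

**A multiscale confidence bounds algorithm.** We split each value function into components at dyadic scales. Coarse components are large, but their expectations extrapolate over long distances. Fine components extrapolate poorly, but they are small. Evaluating each component separately on the observed next states improves the exponent from $1-\frac1{d+2}$ to $1-\frac1d$.

The main difficulty is that the value functions are computed from the same data on which they are evaluated. A union bound over value functions would lose the gain. Instead, we arrange that the data at each scale affect the algorithm only through a short transcript, and take a union bound over transcripts.

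**Lower bounds.** The $\sqrt T$ rate does not extend to non-additive noise. Each of the two mechanisms in (1) forces regret $T^{1-1/d}$ by itself, already with a scalar state and $H=2$. A learner that sees only its costs has regret at least $T^{1-1/(d+2)}$, so the richer feedback is necessary for the optimal rate.

**Scope.** We treat finitely many bounded features, and bounded costs that are fixed before play begins. The algorithm is not computationally efficient. For $d\le3$ we prove regret $\tilde O(T^{3/4})$ and do not determine the optimal exponent.

### 1.2 Related work

**Online nonlinear control.** The additive model is due to Mania et al. (2022) and Kakade et al. (2020). Curi et al. (2020) and Sukhija et al. (2023) allow additive subgaussian noise under Lipschitz assumptions. Osband and Van Roy (2014) treat general transition classes, but assume that the future value is a Lipschitz function of the *mean* next state, which need not hold in (1). Multiplicative noise has been studied with quadratic costs (Gravell et al., 2021), where only two moments matter. We know of no earlier minimax rate for (1).

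**Nonparametric reinforcement learning.** In a metric state-action space of dimension $D$, regret $T^{(D+1)/(D+2)}$ is achievable (Song and Sun, 2019; Sinclair et al., 2019). Faster rates are known under smoothness assumptions on the transitions as a function of the state-action pair (Maran et al., 2024; Hu and Simchi-Levi, 2026). Here a state-control pair acts through a probability measure on feature space. These measures can form an infinite-dimensional set, and the transitions need not have densities.

**Borrowed techniques.** The decoupled objective, and confidence bounds built from it, come from Jagadeesan et al. (2022). Splitting by scale is classical for Wasserstein distances (Dudley, 1969) and in multilevel Monte Carlo (Giles, 2008). Answering adaptive queries with a multiplicative-weights hypothesis is due to Hardt and Rothblum (2010). Generalization from short transcripts is due to Dwork et al. (2015) and Blum and Hardt (2015). We also use sparse approximation of mixed strategies (Lipton and Young, 1994) and sampled multiplicative updates (Grigoriadis and Khachiyan, 1995). Our hard instances resemble the hidden-direction distributions of Diakonikolas et al. (2017) and Bruna et al. (2021).

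### 1.3 Preliminaries

There are $T\ge2$ episodes. Before episode $k$, the learner is shown an initial state $x_1^k\in\mathbb R^m$ and costs $c_h^k(x,u)\in[0,1]$ for $h\in[H]$. The sequence of initial states and costs is arbitrary but fixed in advance. The learner then chooses controls for $H$ steps and observes the states generated by (1).

All variables $\epsilon_h$ and all pairs $(W_h,\xi_h)$ are mutually independent, across steps and episodes. Within a pair, $W_h$ and $\xi_h$ may be dependent. We assume
$$\|\phi\|\le1,\qquad \|W_h\|\le1,\qquad \mathbb E\|\xi_h\|\le R$$
for a known $R\ge1$, using Euclidean and operator norms. Other bounds on $\phi$ and $W_h$ reduce to these by rescaling. We assume that minima over controls are attained, as they are for a finite control set of any size, and that all selections follow fixed measurable rules.

Let $V_h^{*,k}$ be the optimal cost-to-go from step $h$ of episode $k$. The regret is
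$$\mathrm{Reg}(T)=\sum_{k=1}^T\Big(\mathbb E\sum_{h=1}^Hc_h^k(x_h^k,u_h^k)-V_1^{*,k}(x_1^k)\Big).$$

**Assumption 1.** *Every $V_h^{*,k}$ is $L$-Lipschitz, and $L$ is known.*

If the costs are $L_c$-Lipschitz in $x$ and the features are $L_\phi$-Lipschitz in $x$, backward induction gives $L=L_c\sum_{i=0}^{H-1}L_\phi^i$. No regularity in $u$ or $\epsilon$ is needed.

Let $\mathcal P$ be the set of probability measures on the unit ball of $\mathbb R^d$, and let $\mu_{x,u}\in\mathcal P$ be the known law of $\phi(x,u,\epsilon)$. For a law $\rho$ of $(W,\xi)$ and a function $g$ on states, define the *decoupled value*
$$\mathrm{DV}_\rho(\mu,g)=\mathbb E_{z\sim\mu}\,\mathbb E_{(W,\xi)\sim\rho}\;g(Wz+\xi).$$
It is the analogue of the decoupled performative risk (Perdomo et al., 2020): the first argument selects a distribution and the second selects a loss. We identify a point with its point mass.

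## 2 A black-box approach

One could treat each policy as an arm and its incurred cost as bandit feedback. The following bound shows what is lost by doing so.

**Proposition 1.** *Suppose the learner chooses a policy before each episode and is afterwards told only the cost it incurred. Then on some instance with $m=H=R=2$, $L=1$, and the same costs in every episode,*
$$\mathrm{Reg}(T)\ge\frac cd\,T^{\frac{d+1}{d+2}},$$
*where $c>0$ is a universal constant.*

In the proof, the signal lies in a small, rapidly oscillating part of the cost, and a large smooth part supplies the noise. A learner that sees the next state can separate the two.

## 3 Making use of observed transitions

In this section the function to be evaluated is fixed. We deal with data-dependent functions in Section 4.

### 3.1 Splitting the value function

Write $S_sf(x)=\mathbb Ef(x+sZ)$, where $Z$ is standard Gaussian, and let
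$$\mathcal G_s=\{S_sf:\ \|f\|_\infty\le1\}.$$
Fix $J\ge0$, and set $s_j=2^{-j}$, $\gamma=2^{-J}$ and $\Lambda=H+L\sqrt{3m}$. The *components* of a function $V$ are
$$g_0=\frac{S_1V}{\Lambda},\qquad g_j=\frac{S_{s_j}V-S_{2s_j}V}{\Lambda s_j}\quad(1\le j\le J).$$

**Lemma 2.** *If $V:\mathbb R^m\to[0,H]$ is $L$-Lipschitz, then $g_j\in\mathcal G_{s_j}$ for all $j$, and*
$$\Big\|V-\Lambda\sum_{j=0}^Js_jg_j\Big\|_\infty\le\Lambda\gamma.$$

It therefore suffices to estimate the expectation of $g_j$ to accuracy $a_j=\gamma/s_j$. At the finest scales this is constant accuracy.

### 3.2 Constructing confidence bounds

Fix a scale $s\in(0,1]$, and let $p_\mu$ be the density of $\mu*\mathcal N(0,s^2I_d)$. The learner can compute $p_\mu$.

**Lemma 3.** *Every $g\in\mathcal G_s$ is bounded by $1$ and is $(1/s)$-Lipschitz. For every law $\rho$ with $\|W\|\le1$, all $\mu,\mu_1,\dots,\mu_n\in\mathcal P$, and all $\alpha\in\mathbb R^n$,*
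$$\Big|\mathrm{DV}_\rho(\mu,g)-\sum_i\alpha_i\mathrm{DV}_\rho(\mu_i,g)\Big|\le\Big\|p_\mu-\sum_i\alpha_ip_{\mu_i}\Big\|_1.$$

Suppose we have observed next states $y_1,\dots,y_n$ from feature laws $\mu_1,\dots,\mu_n$. We estimate $\mathrm{DV}_\rho(\mu,g)$ by $\sum_i\alpha_ig(y_i)$. For a confidence radius $b\ge1$, define the widths
$$w(\mu,\alpha)=b\|\alpha\|_2+\Big\|p_\mu-\sum_i\alpha_ip_{\mu_i}\Big\|_1,\qquad w(\mu)=\inf_\alpha w(\mu,\alpha). \tag{2}$$
The first term accounts for sampling error and the second for distribution shift. Taking $\alpha=0$ shows that $w(\mu)\le1$.

When $\alpha$ averages the samples from a single decision, (2) has the form of the performative confidence bound of Jagadeesan et al. (2022). Signed weights also let us extrapolate from several decisions.

Set $\lambda=3\lceil2\log_2T\rceil+6$.

**Lemma 4.** *Let $\mu_1,\dots,\mu_n\in\mathcal P$ with $n\le T$, and let $w_i$ be the width computed from $\mu_1,\dots,\mu_i$. Then*
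$$\sum_{i=1}^nw_{i-1}(\mu_i)\le3b\sqrt{2n\lambda(\lambda/s)^d}+\frac nT.$$

To see informally where the rate comes from, ignore logarithms. Scale $s$ contributes about $s\,b\sqrt{Ts^{-d}}$ to the regret. We will achieve $b\approx s/\gamma$. For $d\ge4$ the finest scale then dominates, and balancing its contribution against $\gamma T$ gives $\gamma\approx T^{-1/d}$.

## 4 Multiscale confidence bounds algorithm

### 4.1 Algorithm overview

**Parameters.** Let $\mathcal Z$ be a $\frac1{4T}$-net of the unit ball of $\mathbb R^d$. Let $\Theta$ be the product of $\frac1{4T}$-nets of $\{W:\|W\|\le1\}$ and $\{\xi:\|\xi\|\le4RT\}$. Each net lies inside the set it covers, and we may take $|\mathcal Z|\le(9T)^d$ and $|\Theta|\le(9T)^{md}(33RT^2)^m$. Set
$$\iota=\big\lceil\log(4T^2H|\Theta||\mathcal Z|)\big\rceil,\qquad q=\max\{d,4\},\qquad A=\iota^2H\lambda^{d+2}.$$
Our bound is trivial if $A>T$, so assume $A\le T$. Let $\gamma=2^{-J}$ be the smallest power of two with $\gamma^q\ge A/T$. Then $T^{-1/4}\le\gamma\le1$.

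**Trackers.** For each step $h\in[H]$ and scale $j\in\{0,\dots,J\}$, the algorithm keeps a *tracker*. A tracker holds a list of records $(\mu_i,y_i)$, initially empty, and a distribution $\hat\rho$ on $\Theta$, initially uniform. Its parameters are
$$s=s_j,\qquad a=a_j,\qquad b=\frac{10\iota}{a},\qquad M=\frac{8\iota}{a^2}.$$
Its widths are given by (2).

The planner uses $\hat\rho$ and the widths, but never reads the states $y_i$. The tracker reads them only to check $\hat\rho$ on the function currently of interest. By the next lemma, finitely many checks suffice.

**Lemma 5.** *For each $g\in\mathcal G_s$, the set $\mathcal P$ can be partitioned into at most $\exp(32\iota^2/a^2)$ classes such that any $\mu,\mu'$ in the same class satisfy*
$$\max_{\theta\in\Theta}|\mathrm{DV}_\theta(\mu,g)-\mathrm{DV}_\theta(\mu',g)|\le a.$$

From each class $\mathcal C$ the tracker selects a *probe*. This is a pair $(\mu^\circ,\alpha^\circ)$ with
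$$\mu^\circ\in\mathcal C,\qquad w(\mu^\circ,\alpha^\circ)\le\inf_{\mu\in\mathcal C}w(\mu)+a.$$
The selection depends only on $g$ and on the stored laws $\mu_i$.

> **Procedure Check$(g)$**
>
> 1. Select the probes for $g$. A probe *fails* if
> $$\Big|\mathrm{DV}_{\hat\rho}(\mu^\circ,g)-\sum_i\alpha_i^\circ g(y_i)\Big|>w(\mu^\circ,\alpha^\circ)+4a.$$
> 2. While some probe fails and this tracker has made fewer than $M$ updates over all episodes:
>    - Take a failing probe, and let $\sigma$ be the sign of the expression inside the absolute value.
>    - Draw a point from $\mu^\circ$ and round it to the nearest $z\in\mathcal Z$.
>    - Update $\hat\rho(W,\xi)\propto\hat\rho(W,\xi)\exp(-a\sigma g(Wz+\xi))$.

> **Algorithm 1: Multiscale confidence bounds**
>
> For episode $k=1,\dots,T$:
>
> 1. Set $\hat V_{H+1}=0$. For $h=H,\dots,1$:
>    - Compute the components $g_0,\dots,g_J$ of $\hat V_{h+1}$, and run Check$(g_j)$ on tracker $(h,j)$ for each $j$.
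>    - Set
>    $$\hat Q_h(x,u)=c_h^k(x,u)+\Lambda\sum_{j=0}^Js_j\Big(\mathrm{DV}_{\hat\rho_{h,j}}(\mu_{x,u},g_j)-2w_{h,j}(\mu_{x,u})-11a_j\Big).$$
>    - Let $\hat V_h(x)$ be $\sup_y\{\min_u\hat Q_h(y,u)-L\|x-y\|\}$, clipped to $[0,H]$.
> 2. Play $u_h\in\arg\min_u\hat Q_h(x_h,u)$ for $h=1,\dots,H$.
> 3. Draw one tracker $(h,j)$ uniformly at random. Append $(\mu_{x_h,u_h},x_{h+1})$ to its list, and discard the rest of the episode.

Every $\hat V_h$ is $L$-Lipschitz and takes values in $[0,H]$, so Lemma 2 always applies.

### 4.2 Comparison with least-squares value iteration

At scale $s$, the system is approximately a linear MDP of dimension $D\approx s^{-d}$. Optimistic least-squares value iteration (Jin et al., 2020) uses a confidence radius polynomial in $D$. Even $b\approx\sqrt D$ would give only the exponent $1-\frac1{2d}$ in the calculation of Section 3.2.

In Algorithm 1, a tracker's stored states affect later play only through its updates. There are at most $M$ of them, and each is described by an episode index, a sign and a point of $\mathcal Z$. This is why we update with one sampled point: describing the failing probe itself would cost a further factor $a^{-2}$. The resulting radius is of order $\iota/a$, with no polynomial dependence on $D$.

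### 4.3 Regret bound

**Theorem 6 (Main regret bound).** *Under Assumption 1, with $q=\max\{d,4\}$, Algorithm 1 satisfies*
$$\mathrm{Reg}(T)\le C\,H\big(H+L\sqrt m\big)\,(m^2H)^{1/q}\;T^{1-1/q}\,\log^3(THR),$$
*where $C$ is a universal constant.*

The bound contains no complexity term for the controls or the costs. The laws $\rho_h$ may be discrete or singular, and the additive part of the noise may be heavy-tailed.

## 5 Lower bounds

We now show that the dependence on $T$ and $L$ cannot be improved for $d\ge4$.

**Theorem 7.** *Let $d\ge1$, $T\ge2$ and $L>0$. Consider instances satisfying Assumption 1 with $m=1$, $H=2$, finitely many controls, and the same costs in every episode. In each of the following two classes, every learner has regret at least*
$$c\min\Big\{T,\ \frac Ld\,T^{1-1/d}\Big\}$$
*on some instance, where $c>0$ is universal.*

*(a) The features do not depend on $\epsilon$, and $0\le\xi\le1$.*

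*(b) The matrix $W$ is deterministic, and the law of $\xi$ is known, with $R\le4T$.*

*Moreover, if $d\ge2$:*

*(c) With $W$ deterministic and $\xi=0$, every learner has regret at least $c\min\{T,\ L\,T^{1-1/(d-1)}/(\sqrt d\log T)\}$ on some instance.*

The instances extend to larger $m$ and $H$ by padding with zeros. Theorem 1 follows from Theorem 6, part (a), and the trivial bound $\mathrm{Reg}(T)\le HT$.

Part (a) is a linear system with random input gains. Part (b) shows that knowing the noise law does not improve the exponent, since Theorem 6 depends on $R$ only through its logarithm. Part (c) concerns the most literal extension of the additive model, $x_{h+1}=W^*\phi(x_h,u_h,\epsilon_h)$. In (b) and (c) the variable $\epsilon$ can be taken to be Gaussian. Letting $L$ grow shows that regret is linear without a condition such as Assumption 1.

## 6 Future directions

**Few features.** For $d\le3$ the coarse scales dominate our analysis, and our upper and lower bounds do not match. In the subclass of Theorem 7(c), the bounds for $d\ge4$ differ by one dimension.

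**Adaptive costs.** The transcript argument requires that future costs and initial states do not depend on past noise. We do not know whether an adaptive adversary can force a larger exponent.

**Structure that restores $\sqrt T$ regret.** Our hard instances pair an oscillating cost with an oscillating noise density. It would be useful to know which shape constraints on either one recover the parametric rate.

## A Proofs from Section 3

### A.1 Proof of Lemma 2

Lipschitzness gives $\|V-S_tV\|_\infty\le Lt\sqrt m$ for all $t>0$. We have $g_0\in\mathcal G_1$ because $\Lambda\ge H$. For $j\ge1$, the identity $S_{2s}=S_sS_{\sqrt3s}$ gives
$$g_j=S_{s_j}\Big(\frac{V-S_{\sqrt3s_j}V}{\Lambda s_j}\Big),$$
and the inner function is bounded by $L\sqrt{3m}/\Lambda\le1$. Finally, $\Lambda\sum_js_jg_j$ telescopes to $S_\gamma V$, which is within $\Lambda\gamma$ of $V$. ∎

### A.2 Proof of Lemma 3

Let $g=S_sf$. Clearly $|g|\le1$. The derivative of $g$ in a unit direction $v$ is $s^{-1}\mathbb E[f(x+sZ)\langle Z,v\rangle]$, which is at most $1/s$ in absolute value.

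Fix $(W,\xi)$ with $\|W\|\le1$. A standard Gaussian in $\mathbb R^m$ has the law of $WZ'+(I-WW^\top)^{1/2}Z''$, for independent standard Gaussians $Z'\in\mathbb R^d$ and $Z''\in\mathbb R^m$. Hence $g(Wz+\xi)=\mathbb E\tilde f(z+sZ')$, where
$$\tilde f(y)=\mathbb Ef\big(Wy+\xi+s(I-WW^\top)^{1/2}Z''\big).$$
Averaging over $\rho$ gives a function $F$ with $|F|\le1$ such that $\mathrm{DV}_\rho(\mu,g)=\int Fp_\mu$ for every $\mu$. The inequality follows. ∎

### A.3 Proof of Lemma 4

**Finite-dimensional approximation.** Partition the unit ball into at most $(3/s)^d$ cells, each within distance $s$ of a center. Let $\varphi_s$ be the density of $\mathcal N(0,s^2I_d)$. Let $\mathsf h_\beta$, for $\beta\in\mathbb N^d$, be the Hermite polynomials that are orthonormal under the standard Gaussian. For $z$ in the cell with center $z_0$, put $t=(z-z_0)/s$. The Hermite generating function gives
$$\varphi_s(y-z)=\sum_\beta\frac{t^\beta}{\sqrt{\beta!}}\,e_{z_0,\beta}(y),\qquad e_{z_0,\beta}(y)=\varphi_s(y-z_0)\,\mathsf h_\beta\Big(\frac{y-z_0}s\Big).$$

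Truncate this series at total degree $r=\lceil2\log_2T\rceil+1$. By Cauchy–Schwarz and orthonormality, $\|e_{z_0,\beta}\|_1\le1$. For the same reason, the remainder has $L^1$ norm at most
$$\Big(\sum_{l>r}\frac{\|t\|^{2l}}{l!}\Big)^{1/2}\le2^{(1-r)/2}\le\frac1T.$$

Let $\psi(z)\in\mathbb R^D$ list the retained coefficients, with zeros for the other cells. Then $D\le(3/s)^d(r+1)^d=(\lambda/s)^d$ and $\|\psi(z)\|^2\le e^{\|t\|^2}\le3$. Put $\psi(\mu)=\int\psi\,d\mu$ and $\psi_i=\psi(\mu_i)$. For any weights $\alpha$,
$$\Big\|p_\mu-\sum_l\alpha_lp_{\mu_l}\Big\|_1\le\sqrt D\,\Big\|\psi(\mu)-\sum_l\alpha_l\psi_l\Big\|_2+\frac{1+\|\alpha\|_1}T. \tag{3}$$

**Choice of weights.** Let $\Sigma_i=I/D+\sum_{l\le i}\psi_l\psi_l^\top$ and $v_i^2=\psi_i^\top\Sigma_{i-1}^{-1}\psi_i$. For $\mu=\mu_i$, take $\alpha_l=\psi_l^\top\Sigma_{i-1}^{-1}\psi_i$ for $l<i$. Then $\psi_i-\sum_l\alpha_l\psi_l=\Sigma_{i-1}^{-1}\psi_i/D$, so
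$$\|\alpha\|_2^2+D\Big\|\psi_i-\sum_l\alpha_l\psi_l\Big\|_2^2=v_i^2.$$
Since $\|\alpha\|_1\le T\|\alpha\|_2$, inequality (3) gives $w_{i-1}(\mu_i)\le(b+2)v_i+1/T$. Widths are at most one, and therefore
$$w_{i-1}(\mu_i)\le3b\min\{1,v_i\}+1/T.$$

**Summation.** We use the elliptical potential argument (Lattimore and Szepesvári, 2020, Lemma 19.4). We have $\det\Sigma_i=(1+v_i^2)\det\Sigma_{i-1}$ and $\operatorname{tr}\Sigma_n\le1+3n$. Thus
$$\sum_i\min\{1,v_i^2\}\le2\log\frac{\det\Sigma_n}{\det\Sigma_0}\le2D\log(1+3n)\le2D\lambda.$$
Cauchy–Schwarz completes the proof. ∎

## B Regret analysis of Algorithm 1

We first show that all probe estimates concentrate. This implies that no tracker exhausts its updates, so every call to Check ends with valid confidence bounds. Optimism and Lemma 4 then bound the regret. When discussing one tracker $(h,j)$, we write $\rho=\rho_h$ and drop the indices.

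### B.1 Discretization

By Lemma 3, rounding $z$ to $\mathcal Z$ changes $g(Wz+\xi)$ by at most $\frac1{4Ts}\le\frac a4$, for any $g\in\mathcal G_s$.

Let $\bar\rho$ be the law of $(W,\xi)\sim\rho$ after rounding to $\Theta$, with an arbitrary rounding when $\|\xi\|>4RT$. That event has probability at most $\frac1{4T}$ by Markov's inequality. Hence, for all $\mu\in\mathcal P$ and $g\in\mathcal G_s$,
$$|\mathrm{DV}_\rho(\mu,g)-\mathrm{DV}_{\bar\rho}(\mu,g)|\le\frac1{2Ts}+\frac2{4T}\le a. \tag{4}$$

**Proof of Lemma 5.** Given $\mu$, draw $n=32\iota/a^2$ independent points from it and let $\hat\mu$ be their empirical law. For each $\theta\in\Theta$, Hoeffding's inequality gives
$$\mathbb P\big(|\mathrm{DV}_\theta(\hat\mu,g)-\mathrm{DV}_\theta(\mu,g)|>a/4\big)\le2e^{-na^2/32}=2e^{-\iota}.$$
Since $2|\Theta|e^{-\iota}<1$, some sample is accurate for every $\theta$. Rounding it gives a tuple in $\mathcal Z^n$ whose empirical law has error at most $a/2$ for every $\theta$. Classify each $\mu$ by the first such tuple in a fixed order. There are at most $|\mathcal Z|^n\le e^{\iota n}$ classes. ∎

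### B.2 Clean event

Suppose that a tracker's $t$-th update starts from $\hat\rho_t$ and uses the sign $\sigma_t$, the point $z_t$ and the function $g^{(t)}$. Define
$$X_t=\sigma_t\big(\mathrm{DV}_{\hat\rho_t}(z_t,g^{(t)})-\mathrm{DV}_{\bar\rho}(z_t,g^{(t)})\big)\in[-2,2].$$
Let $\bar X_t$ be its conditional expectation just before $z_t$ is drawn. Set both to zero if there is no $t$-th update.

**Definition 1 (Clean event).** *The clean event is the event that every tracker satisfies the following two conditions.*

*(E1) In every call Check$(g)$, every probe satisfies*
$$\Big|\sum_i\alpha_i^\circ\big(g(y_i)-\mathrm{DV}_\rho(\mu_i,g)\big)\Big|\le b\|\alpha^\circ\|_2.$$

*(E2) $\sum_{t=1}^M(\bar X_t-X_t)\le aM$.*

**Lemma 8.** *The clean event has probability at least $1-1/T$.*

*Proof.* Fix a tracker $(h,j)$. By the Azuma–Hoeffding inequality, (E2) fails with probability at most $e^{-a^2M/8}=e^{-\iota}$.

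For (E1), generate all randomness in advance. It consists of the system noise for each episode and step, the tracker drawn after each episode, and a separate random seed for each tracker. A *transcript* is a sequence of at most $M$ triples $(k,z,\sigma)\in[T]\times\mathcal Z\times\{\pm1\}$. The number of transcripts is at most
$$(2T|\mathcal Z|+1)^M\le\exp(8\iota^2/a^2).$$

For a fixed transcript $\tau$, define a modified run on the same randomness. In this run, tracker $(h,j)$ selects its probes but does not test them. In episode $k$ it simply performs the updates listed in $\tau$ with index $k$, using the current function $g$. It never reads its stored states. The rest of the algorithm is unchanged.

Condition on the tracker draws and the seeds. Also condition on all system noise, except the step-$h$ noise in the episodes assigned to $(h,j)$. We claim that in the modified run this determines all policies, all distributions $\hat\rho$, all stored feature laws, and all records of the other trackers.

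The claim follows by induction over episodes. Planning uses only these quantities and the costs, which are fixed in advance. An episode assigned to another tracker has a fixed initial state, policy and noise. An episode assigned to $(h,j)$ contributes only two things. One is $\mu_{x_h,u_h}$, which is determined before the step-$h$ noise acts. The other is $x_{h+1}$, which no later episode reads.

Under this conditioning, the functions $g$ passed to the tracker and all its probes are therefore fixed. Its stored states $y_i$ are independent, with $\mathbb Eg(y_i)=\mathrm{DV}_\rho(\mu_i,g)$. By Hoeffding's inequality, a given probe violates (E1) with probability at most $2e^{-b^2/2}=2\exp(-50\iota^2/a^2)$. A union bound over transcripts, episodes and probes shows that (E1) holds in all the modified runs at once, except with probability
$$2T\exp\big((8+32-50)\iota^2/a^2\big)\le e^{-\iota}.$$

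The actual run coincides with the modified run whose transcript lists the actual updates. So (E1) holds in the actual run as well. Summing over trackers, the failure probability is at most $2H(J+1)e^{-\iota}\le1/T$. ∎

### B.3 Accuracy of the trackers

**Lemma 9.** *On the clean event, every call Check$(g)$ ends with*
$$|\mathrm{DV}_{\hat\rho}(\mu,g)-\mathrm{DV}_\rho(\mu,g)|\le2w(\mu)+10a\qquad\text{for all }\mu\in\mathcal P. \tag{5}$$

*Proof.* By (E1) and Lemma 3, every probe satisfies
$$\Big|\sum_i\alpha_i^\circ g(y_i)-\mathrm{DV}_\rho(\mu^\circ,g)\Big|\le w(\mu^\circ,\alpha^\circ). \tag{6}$$

We first show that the tracker makes fewer than $M$ updates. If a probe fails, then (4) and (6) give
$$\sigma\big(\mathrm{DV}_{\hat\rho}(\mu^\circ,g)-\mathrm{DV}_{\bar\rho}(\mu^\circ,g)\big)>3a.$$
Rounding the sampled point changes each of the two terms by at most $a/4$. Hence $\bar X_t>2a$ at every update. By Hoeffding's lemma,
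$$\begin{aligned}\mathrm{KL}(\bar\rho\|\hat\rho_{t+1})-\mathrm{KL}(\bar\rho\|\hat\rho_t)&=a\sigma_t\mathrm{DV}_{\bar\rho}(z_t,g^{(t)})+\log\mathbb E_{\hat\rho_t}e^{-a\sigma_tg^{(t)}(Wz_t+\xi)}\\&\le-aX_t+a^2/2.\end{aligned}$$
If there were $M$ updates, (E2) would give $\sum_tX_t>aM$. The initial divergence is at most $\log|\Theta|\le\iota$. The final divergence would then be below $\iota-a^2M/2<0$, which is impossible.

Every call therefore ends with no failing probe. Given $\mu$, let $(\mu^\circ,\alpha^\circ)$ be the probe of its class. Both $\hat\rho$ and $\bar\rho$ are supported on $\Theta$, so Lemma 5 applies to each. Combining this with two uses of (4),
$$|\mathrm{DV}_{\hat\rho}(\mu,g)-\mathrm{DV}_\rho(\mu,g)|\le|\mathrm{DV}_{\hat\rho}(\mu^\circ,g)-\mathrm{DV}_\rho(\mu^\circ,g)|+4a.$$
The probe does not fail, so by (6) the right side is at most $2w(\mu^\circ,\alpha^\circ)+8a\le2w(\mu)+10a$. ∎

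### B.4 Regret in one episode

**Lemma 10.** *Suppose that (5) holds for all calls made while planning episode $k$. Conditionally on the history up to the end of this planning, the expected regret of the episode is at most*
$$\Lambda\sum_{h=1}^H\sum_{j=0}^J\Big(4s_j\,\mathbb E\,w_{h,j}(\mu_{x_h,u_h})+22\gamma\Big).$$

*Proof.* We drop the index $k$. Lemma 2, inequality (5) and the identity $s_ja_j=\gamma$ give
$$0\le c_h(x,u)+\mathrm{DV}_{\rho_h}(\mu_{x,u},\hat V_{h+1})-\hat Q_h(x,u)\le\Lambda\sum_j\big(4s_jw_{h,j}(\mu_{x,u})+22\gamma\big). \tag{7}$$

Suppose $\hat V_{h+1}\le V_{h+1}^*$, which holds for $h=H$. The left inequality in (7) gives $\min_u\hat Q_h(y,u)\le V_h^*(y)$ for all $y$. By Assumption 1, $V_h^*(y)-L\|x-y\|\le V_h^*(x)$. Since $V_h^*$ takes values in $[0,H]$, we obtain
$$\min_u\hat Q_h(x,u)\le\hat V_h(x)\le V_h^*(x).$$
By backward induction, this holds for all $h$. Consequently,
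$$\begin{aligned}\sum_hc_h(x_h,u_h)-V_1^*(x_1)&\le\sum_h\big(c_h(x_h,u_h)+\hat V_{h+1}(x_{h+1})-\hat V_h(x_h)\big)\\&\le\sum_h\big(c_h(x_h,u_h)+\hat V_{h+1}(x_{h+1})-\hat Q_h(x_h,u_h)\big).\end{aligned}$$
Take expectations and apply the right inequality in (7). ∎

### B.5 Proof of Theorem 6

Let $P=H(J+1)$ be the number of trackers. Let $w_{h,j}^k$ be the width that tracker $(h,j)$ assigns to the feature law visited at step $h$ of episode $k$.

Whether the hypothesis of Lemma 10 holds is determined before the episode is played. By Lemmas 8 and 9, it fails with probability at most $1/T$. Hence
$$\mathrm{Reg}(T)\le H+\Lambda\sum_{h,j}\Big(22\gamma T+4s_j\,\mathbb E\sum_kw_{h,j}^k\Big).$$

The tracker drawn after an episode is independent of that episode and of the past. So $\mathbb E\sum_kw_{h,j}^k$ equals $P$ times the expected sum over the episodes assigned to $(h,j)$. Lemma 4 bounds that sum, whose expected number of terms is $T/P$. Jensen's inequality and $J+1\le\lambda$ give
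$$\begin{aligned}s_j\,\mathbb E\sum_kw_{h,j}^k&\le s_j\cdot\frac{30\iota s_j}\gamma\sqrt{2PT\lambda(\lambda/s_j)^d}+1\\&\le43\,\frac{s_j^{2-d/2}}\gamma\sqrt{AT}+1.\end{aligned}$$

Since $\gamma\le s_j\le1$, we have $s_j^{2-d/2}\le\gamma^{2-q/2}$. Also $A\le\gamma^qT$ and $\gamma T\ge1$. The last expression is therefore at most $44\gamma T$, and
$$\mathrm{Reg}(T)\le200\,\Lambda P\gamma T\le400\,\Lambda H(J+1)\,A^{1/q}\,T^{1-1/q}.$$

Finally, $J+1=O(\log T)$, $\iota=O(md\log(THR))$, $d^{2/q}=O(1)$ and $(d+2)/q\le3/2$. Thus
$$A^{1/q}=O\big((m^2H)^{1/q}\log^2(THR)\big),$$
which proves the theorem. The same estimate shows that when $A>T$, the claimed bound is at least the trivial bound $HT$. ∎

## C Proofs of the lower bounds

In every construction, the initial state and the first cost are zero, and $\rho_2$ is a point mass at zero. The second cost depends only on the state. So only the first control matters, and Assumption 1 holds whenever $c_2$ is $L$-Lipschitz.

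### C.1 A testing lemma

**Lemma 11.** *Suppose there are $N\ge4$ controls and one instance for each control $v$. In instance $v$, every $u\ne v$ has expected cost at least $\Delta$ above that of $v$. Let $P_{v,u}$ be the law of the observation under control $u$ in instance $v$. Every learner has regret at least $T\Delta/2$ on some instance if either of the following holds.*

*(i) There are laws $P_{0,u}$ with $\sum_v\mathrm{KL}(P_{0,u}\|P_{v,u})\le\frac N{8T}$ for every $u$.*

*(ii) $N\ge4T$, and there is a law $P_0$ with $\mathrm{TV}(P_0,P_{v,u})\le\frac1{4T}$ whenever $u\ne v$.*

*Proof.* Consider a reference run in which observations are drawn from $P_{0,u}$ in case (i), and from $P_0$ in case (ii).

(i) By the chain rule, the divergence between the reference run and the run in instance $v$ is at most $1/8$ on average over $v$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$. The expected fraction of episodes in which instance $v$ plays $v$ is thus at most $1/N+1/4\le1/2$ on average.

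(ii) The reference run tries at most $T$ controls, so some $v$ is tried with probability at most $1/4$. Couple this run with the run in instance $v$ until $v$ is first tried. The coupling fails with probability at most $1/4$. So in instance $v$, with probability at least $1/2$, the learner never plays $v$. ∎

### C.2 Proof of Theorem 7(a)

**Instances.** Let $n=\lceil(4T)^{1/d}\rceil$ and $\omega=2\pi nd$. The controls are $u\in\{1,\dots,n\}^d$, with features $u/(n\sqrt d)$. Let $W=U^\top/\sqrt d$ with $U\in[0,1]^d$, and let $\xi\in[0,1]$. The next state is
$$y=\frac{\langle U,u\rangle}{nd}+\xi.$$
Under the reference law, $(U,\xi)$ is uniform. In instance $v$, it has density
$$1+\tfrac12\cos(2\pi\langle U,v\rangle+\omega\xi).$$
The marginals of $U$ and $\xi$ are uniform in every instance, so all instances have the same mean dynamics. Let $c_2(y)=\kappa(1-\cos\omega y)$ with $\kappa=\min\{1/2,L/\omega\}$.

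**Gap.** We have $\omega y=2\pi\langle U,u\rangle+\omega\xi$. Integrating first over $\xi$ and then over $U$ gives, for each integer $l\ne0$,
$$\mathbb E_ve^{il\omega y}=\tfrac14\,\mathbf 1\{|l|=1,\ u=v\}. \tag{8}$$
Thus $\Delta=\kappa/4$.

**Information.** Fix $u$, and let $p$ be the reference density of $y$. It is supported in $[0,2]$. Given $y$, the reference law of $U$ is uniform on a set $B_y$ of volume $p(y)$. The likelihood ratio of instance $v$ to the reference is $1+t_v(y)$, where
$$t_v(y)=\frac1{2p(y)}\int_{B_y}\cos\big(\omega y+2\pi\langle U,v-u\rangle\big)\,dU.$$
The integral is at most the modulus of the Fourier coefficient of $\mathbf 1_{B_y}$ at $v-u$. Bessel's inequality therefore gives $\sum_vt_v(y)^2\le\frac1{4p(y)}$.

We also have $|t_v|\le\frac12$ and $\mathbb E_0t_v=0$, and $-\log(1+t)\le-t+t^2$ for $|t|\le\frac12$. Hence
$$\sum_v\mathrm{KL}(P_{0,u}\|P_{v,u})\le\sum_v\mathbb E_0t_v^2\le\frac12. \tag{9}$$
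Since $N=n^d\ge4T$, Lemma 11(i) gives regret at least $T\kappa/8$. The bound $n\le8T^{1/d}$ completes the proof. ∎

### C.3 Proof of Theorem 7(b)

Keep $n=\lceil(4T)^{1/d}\rceil$, and take controls $u\in\{n+1,\dots,2n\}^d$. Under control $u$, the feature is $U/\sqrt d$, where $U$ has density $1+\cos(2\pi\langle U,u\rangle)$ on $[0,1]^d$. Any such law is a measurable image of a Gaussian $\epsilon$.

In instance $v$, let $W=v^\top/(2n\sqrt d)$. In all instances, let $\xi=G/(2nd)$ with $G$ uniform on $\{1,\dots,8ndT\}$. The next state $y$ satisfies
$$2nd\,y=S+G,\qquad S=\langle U,v\rangle\in[0,2nd].$$

For an integer $l\ne0$, we have $\mathbb Ee^{2\pi ilS}=\frac12\mathbf 1\{lv=\pm u\}$. By the choice of controls, this is nonzero only if $|l|=1$ and $u=v$. Take $\omega=4\pi nd$ and $c_2(y)=\kappa(1-\cos\omega y)$, with $\kappa=\min\{1/2,L/\omega\}$. Then $\Delta=\kappa/2$.

If $u\ne v$, the fractional part of $S$ is uniform. Given $S$, the law of $\lfloor S\rfloor+G$ is within $\frac1{4T}$ of the law of $G$ in total variation. So $S+G$ is within $\frac1{4T}$ of the uniform law on $[1,8ndT+1)$. Lemma 11(ii) gives regret at least $T\kappa/4$. ∎

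### C.4 Proof of Theorem 7(c)

Let $\delta=\frac12(4T)^{-1/(d-1)}$. The ball of radius $1/2$ in $\mathbb R^{d-1}$ contains at least $4T$ points that are $\delta$-separated. Lift them to the upper unit hemisphere of $\mathbb R^d$, and use the lifted points as controls. For $u\ne v$, the inner product $\varrho=\langle u,v\rangle$ is positive, so $1-\varrho^2\ge1-\varrho\ge\delta^2/2$.

Set
$$\omega=\frac{2\sqrt{\log(8T)}}\delta,\qquad r=\sqrt d+\sqrt{2\log(32T)}.$$
Under control $u$, let $Z$ have density $1+\sin(\omega\langle u,Z\rangle)$ with respect to $\mathcal N(0,I_d)$. The feature is $Z\,\mathbf 1\{\|Z\|\le r\}/r$. By Gaussian concentration, the truncation occurs with probability at most $\frac1{16T}$. In instance $v$, let $W=v^\top$.

The density of $t=\langle v,Z\rangle$ with respect to $\mathcal N(0,1)$ is
$$1+\sin(\omega\varrho t)\,e^{-\omega^2(1-\varrho^2)/2}.$$
For $u\ne v$ this is within $\frac1{8T}$ of one. Accounting for truncation, the law of $ry$ is within $\frac1{8T}$ of $\mathcal N(0,1)$ in total variation. In particular, $\mathbb E\sin(\omega ry)\le1/8$. For $u=v$,
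$$\mathbb E\sin(\omega ry)\ge\frac{1-e^{-2\omega^2}}2-\frac1{8T}\ge\frac38.$$

Take $c_2(y)=\kappa(1-\sin\omega ry)$ with $\kappa=\min\{1/2,L/(\omega r)\}$. Then $\Delta\ge\kappa/4$, and Lemma 11(ii) applies. The bound $\omega r=O(\sqrt d\,T^{1/(d-1)}\log T)$ completes the proof. ∎

### C.5 Proof of Proposition 1

Use the construction of Section C.2 with $n=\max\{4,\lceil T^{1/(d+2)}\rceil\}$ and $\kappa=1/\omega$. Add a second state coordinate $\zeta\sim\mathcal N(0,1)$, independent of $y$. Let
$$c_2(y,\zeta)=\Phi(\zeta-\kappa\cos\omega y),$$
where $\Phi$ is the standard normal distribution function. This cost is $1$-Lipschitz. Observing it is equivalent to observing $Y=\zeta-\kappa\cos\omega y$.

**Gap.** By (8), the angle $\omega y$ is uniform if $u\ne v$, and has density $1+\frac12\cos(\cdot)$ relative to the uniform law if $u=v$. Integrating over $\zeta$, and writing $\vartheta$ for a uniform angle,
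$$\Delta=\frac12\,\mathbb E\Big[\Big(\Phi\Big(\frac{\kappa\cos\vartheta}{\sqrt2}\Big)-\frac12\Big)\cos\vartheta\Big]\ge\frac\kappa{17}.$$
Here we used that $\Phi(t)-\frac12$ is odd and is at least $t/3$ for $0\le t\le0.2$.

**Information.** Let $f_y$ be the density of $Y$ given $y$, and let $\bar f=\mathbb E_0f_y$. The likelihood ratio for $Y$ is $1+\tilde t_v$, where $\tilde t_v=\mathbb E_0[t_v(y)\mid Y]$. Since $\mathbb E_0t_v=0$,
$$\tilde t_v(Y)=\int t_v(y)\Big(\frac{f_y(Y)}{\bar f(Y)}-1\Big)p(y)\,dy.$$
The $f_y$ are unit-variance Gaussian densities whose means differ by at most $2\kappa$. Cauchy–Schwarz and convexity of the $\chi^2$ divergence give
$$\mathbb E_0\tilde t_v^2\le\mathbb E_0t_v^2\cdot\mathbb E_0\chi^2(f_y\|\bar f)\le(e^{4\kappa^2}-1)\,\mathbb E_0t_v^2\le5\kappa^2\,\mathbb E_0t_v^2.$$
As in (9), the sum of the divergences is at most
$$\frac52\kappa^2\le\frac1{8n^2}\le\frac N{8T}.$$
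Lemma 11(i) gives regret at least $T/(68\pi nd)$, which is the claimed bound. ∎
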